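# The Price of Truthful Calibration Beyond Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence calibration audits an event that the prediction itself selects: that the top label is correct. Lu, Wu, Hartline and Hu (2025) showed that on $n$ samples, a correction of size $1/n$ makes the squared confidence error truthful, for any number of classes. We determine how far this extends to other selected events.

First, we consider the coverage of level-$\tau$ prediction sets over $k$ classes, such as top-$p$ sets and quantile intervals. Without truthfulness, $O(1/\varepsilon^2)$ samples detect an error of $\varepsilon$. With truthfulness, $(2\tau(1-\tau)+o(1))\ln\ln k/\varepsilon^2$ samples are necessary and sufficient. The smallest correction is $(2\tau(1-\tau)+o(1))\ln\ln k/n$, and a correction that is a sum over samples needs size $\Theta(\log k/n)$.

Second, for real-valued outcomes no sample size suffices. Every truthful error scores some predictor whose sets never cover the outcome arbitrarily close to the Bayes predictor.

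Third, for linear properties that report the probabilities of a family of events, the worst-case price of truthfulness is the logarithm of the Littlestone dimension, again with a sharp constant. The lower bounds apply to all truthful errors and come from long chains of calibrated predictors in the Blackwell order.

## 1 Introduction

A prediction over many outcomes is rarely checked in full. An evaluator usually derives one event from it and asks whether that event occurs as often as predicted. The event may be that the top label is correct, that the next token lies in the 90% nucleus, or that demand falls below the predicted median.

A calibration error is *truthful* if reporting the true probabilities minimizes its expectation (Haghtalab et al., 2024). For a fixed event, squared binned errors are truthful (Hartline et al., 2025). When the report selects the event, the predictor can also manipulate what is being checked. Lu et al. (2025) identify this problem for confidence calibration and repair it by adding $1/n$ times the classification error. The same repair fails for coverage.

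**Example 1.1 (Coverage error is not truthful).** There are four ordered classes, $n$ is even, and each label is uniform on $\{2,3\}$. Let $z_i$ indicate that $y_i$ is at most the lower median of the $i$-th report, and let the error be $(\frac1n\sum_i z_i-\frac12)^2$. Truthful reports have expected error $1/(4n)$. Now report the uniform distribution on $\{1,2\}$ for half of the samples, and on $\{3,4\}$ for the rest. Exactly half of the $z_i$ equal one, so the error is zero. The correction $\frac1n(1-\frac1n\sum_i z_i)$ has the same expectation under both strategies.

The gain in this example is only $O(1/n)$, so one might expect a better correction of that size to exist for any number of classes. We show that none does, and that designing a new error from scratch does not remove the obstacle.

Our first contribution is a lower bound for all truthful errors. Lu et al. prove that a truthful error weakly decreases when a calibrated predictor becomes more informative. We repeatedly tell the predictor whether its own selected event occurs. If this can be done $L$ times, then at some step the error decreases by at most a $1/L$ fraction of its initial value. A change of measure turns that step into a miscalibrated predictor that cannot be detected without $\Omega(\log L/\varepsilon^2)$ samples. For real-valued outcomes the chain never ends.

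Our second contribution is an exactly truthful error that matches this bound, including its leading constant. Its correction is exponentially smaller than any correction that is a sum over samples.

Our third contribution is to identify the chain length. It is $\Theta(\log k)$ for every prediction-set rule, and it is the Littlestone dimension for the worst selection rule of a linear property. A parameter of online learning thus governs a problem with independent samples.

| Selected event | Smallest per-sample correction | Smallest correction | Samples for truthful detection |
|---|---|---|---|
| Top label (Lu et al.) | $\le 1/n$ | $\le 1/n$ | $O(1/\varepsilon^2)$ |
| Prediction set, $k$ classes | $\Theta(\log k/n)$ | $\Theta(\log\log k/n)$ | $\Theta(\log\log k/\varepsilon^2)$ |
| Most uncertain of $d$ binary labels | $\Theta(d/n)$ | $\Theta(\log d/n)$ | $\Theta(\log d/\varepsilon^2)$ |
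| Worst rule, Littlestone dimension $L$ | $\Theta(L/n)$ | $\Theta(\log L/n)$ | $\Theta(\log L/\varepsilon^2)$ |
| Prediction set, real outcome | $\infty$ | $\Theta(1)$ | $\infty$ |

The smallest correction is always capped at $1$. In every row, a non-truthful error needs only $O(1/\varepsilon^2)$ samples.

### 1.1 Related Work

**Truthful Calibration Errors.** Haghtalab et al. (2024) and Qiao and Zhao (2025) study approximate truthfulness for sequential prediction. Hartline et al. (2025) obtain exact truthfulness for binary batch prediction, with optimal sample complexity for testing. Lu et al. (2025) extend exact truthfulness to linear properties and to confidence. We work in their model.

Gokul et al. (2026) rule out exact truthfulness for sequential binary prediction. Their argument uses a predictor that reacts to past outcomes, which a batch predictor cannot do. They also obtain approximate truthfulness by thresholding an error and adding a small squared loss. Our construction starts from these two operations and adds terms that make truthfulness exact in the batch setting. We know of no earlier lower bound on the cost of batch truthfulness as the outcome space grows.

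**Coverage of Prediction Sets.** Coverage checks are standard for interval forecasts (Christoffersen, 1998). Top-$p$ sets appear in text generation (Holtzman et al., 2020) and conformal classification (Romano et al., 2020). It is well known that opposite errors can cancel in such checks, as they do in Example 1.1 (Hamill, 2001; Gneiting et al., 2007). Those examples defeat particular statistics, whereas our bounds apply to every function of the reports and outcomes.

**Trees, Convexity and Online Learning.** Deep separated trees are the classical obstruction to uniform convexity (Enflo, 1972; Pisier, 1975), and our pigeonhole step is of this kind. Steinwart and Ziegel (2021) show that kernel scores cannot uniformly separate distributions that are far apart in total variation. Our auxiliary loss combines a theorem of Alon et al. (2021) with the martingale construction of strongly convex functions (Pisier, 1975; Srebro et al., 2011; Gatmiry et al., 2024). The Littlestone dimension also constrains another batch problem, private learning (Alon et al., 2019).

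## 2 Preliminaries

Samples $(x,y)$ are drawn independently from a distribution $D$. The outcome space $\mathcal Y$ is finite, except in Section 3.2.

**Linear properties and selectors.** A family $\mathcal A$ of subsets of $\mathcal Y$ defines $\phi(y)=(\mathbb I[y\in A])_{A\in\mathcal A}$ and the linear property $\Gamma(P)=\mathbf E_P[\phi(y)]=(P(A))_{A\in\mathcal A}$. Reports lie in $\mathcal R=\Gamma(\Delta(\mathcal Y))$. If $\mathcal A$ contains all subsets, a report is a full distribution.

A *selector* is a measurable map $s:\mathcal R\to\mathcal A$. For a report $u$ and an outcome $y$, write
$$c=u(s(u)),\qquad z=\mathbb I[y\in s(u)].$$
A predictor $h$, which reports $u=h(x)$, is *$s$-calibrated* if $\mathbf E[z\mid c]=c$. The Bayes predictor $x\mapsto\Gamma(\mathrm{Law}(y\mid x))$ is always $s$-calibrated. Confidence calibration is the case where $s$ picks the most probable singleton.

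**Truthfulness.** An error $S:\mathcal R^n\times\mathcal Y^n\to\mathbb R$ is *$\gamma$-truthful* if, for all $P_1,\dots,P_n$, all reports $u_{1:n}$, and independent $y_i\sim P_i$,
$$\mathbf E[S(\Gamma(P_1),\dots,\Gamma(P_n);y_{1:n})]\le \mathbf E[S(u_{1:n};y_{1:n})]+\gamma .$$
It is *truthful* if this holds with $\gamma=0$.

**Binning.** A binning rule $\mathsf B$ maps the reports to a possibly random partition of $[n]$. Its squared binned error is
$$Q_{\mathsf B}=\mathbf E_{\mathsf B}\Big[\frac1{n^2}\sum_{B\in\mathsf B}\Big(\sum_{i\in B}(z_i-c_i)\Big)^2\Big].$$
Under truthful reports, $\mathbf E[Q_{\mathsf B}]=n^{-2}\sum_i c_i(1-c_i)\le 1/(4n)$.

We write $Q$ for the averaged two-bin error of Hartline et al. (2025), which splits the $c_i$ at a uniform threshold in $[0,1]$. Let $\psi(c)$ be the unit vector $\vartheta\mapsto(\mathbb I[c<\vartheta],\mathbb I[c\ge\vartheta])$ in $L^2([0,1];\mathbb R^2)$. Then $Q$ and the corresponding population error are
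$$Q=\Big\|\frac1n\sum_i(z_i-c_i)\psi(c_i)\Big\|^2,\qquad \mathrm{err}(h):=\big\|\mathbf E[(z-c)\psi(c)]\big\| .$$
We have $\mathrm{err}(h)=0$ exactly when $h$ is $s$-calibrated. If all values of $c$ lie in an interval of length $\zeta$, they share a bin with probability at least $1-\zeta$. In that case
$$Q\ge(1-\zeta)\Big(\frac1n\sum_i(z_i-c_i)\Big)^2,\qquad \mathrm{err}(h)^2\ge(1-\zeta)\,(\mathbf E[z-c])^2. \tag{1}$$

**The price of truthfulness.** We measure the price in two ways.

**Definition 2.1 (Correction).** A *correction of size $\eta$* is a function $C(u_{1:n};y_{1:n})\in[0,\eta]$ such that $Q+C$ is truthful. It is *per-sample* if $C=\sum_i\kappa_i(u_i,y_i)$. Let $\eta^*(s,n)$ and $\eta^{\rm sep}(s,n)$ be the infimal sizes of a correction and of a per-sample correction.

For confidence calibration, Theorem 3.3 of Lu et al. gives $\eta^{\rm sep}\le 1/n$.

**Definition 2.2 (Detection).** An error $S\ge0$ on $n$ samples *detects $\varepsilon$-miscalibration with baseline $b>0$* if, for every $D$ and $h$,
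$$\mathrm{err}(h)=0\ \Rightarrow\ \mathbf E[S]\le b,\qquad\quad \mathrm{err}(h)\ge\varepsilon\ \Rightarrow\ \Pr[S\ge4b]\ge\tfrac12 .$$
Let $n^*(s,\varepsilon)$ be the least $n$ for which some truthful error does so with some baseline.

This is a finite-sample form of completeness and soundness that does not depend on the scale of $S$. Without truthfulness it is easy to satisfy. The vector whose squared norm is $Q$ has total variance at most $1/n$, so Markov's inequality gives
$$\Pr\big[\sqrt Q\ge \mathrm{err}(h)-\sqrt{2/n}\,\big]\ge\tfrac12. \tag{2}$$
Hence, for every selector, $Q$ detects $\varepsilon$-miscalibration with $b=1/(4n)$ once $n\ge6/\varepsilon^2$.

## 3 Lower Bounds from Blackwell Chains

### 3.1 A Lower Bound for Every Truthful Error

Start from a distribution, reveal whether its selected event occurs, and repeat.

**Definition 3.1 (Chain).** Let $\tau\in[\frac12,1)$ and $0\le\zeta\le(1-\tau)/2$. An *$(L,\tau,\zeta)$-chain* for $s$ is a family of distributions $P_w$, indexed by the binary strings of length at most $L$, with the following property. Write $u_w=\Gamma(P_w)$, $A_w=s(u_w)$ and $c_w=P_w(A_w)$. Then for $|w|<L$,
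$$c_w\in[\tau,\tau+\zeta],\qquad P_{w1}=P_w(\,\cdot\mid A_w),\qquad P_{w0}=P_w(\,\cdot\mid A_w^c).$$

Draw $y\sim P_\emptyset$, and let $f_j$ be the predictor that sees the string $w$ of the first $j$ answers and reports $u_w$. Each $f_j$ is calibrated, and $f_{j+1}$ Blackwell dominates $f_j$.

**Theorem 3.2 (Long chains make truthfulness costly).** *Suppose $s$ has an $(L,\tau,\zeta)$-chain, and let $v=\tau(1-\tau)$.*

1. *For $\varepsilon\le\frac14$,*
$$n^*(s,\varepsilon)\ge \frac{v\ln(L/128)}{3\varepsilon^2}.$$
*For $\gamma$-truthful errors with baseline $b$, the same bound holds with $L$ replaced by $(1/L+\gamma/b)^{-1}$.*
2. *For every $n$,*
$$6\,\eta^*(s,n)+\frac4n\ge\min\Big\{\frac14,\ \frac{v\ln(L/2)}{2n}\Big\}.$$
3. *For $n\ge8/v$, we have $\eta^{\rm sep}(s,n)\ge (vL-1)/(4n)$.*

*Moreover, fix $\tau$ and let $L\to\infty$ and $\zeta\to0$. If $\varepsilon\to0$, then $n^*\ge(2v-o(1))\ln L/\varepsilon^2$. If $\ln L=o(n)$, then $\eta^*\ge(2v-o(1))\ln L/n$.*

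Appendix B contains the proof. Part 1 assumes no symmetry, continuity or boundedness of the error, and it uses the baseline only for Bayes predictors. It therefore also applies to errors for stronger notions of calibration, whenever they must detect wrong coverage.

### 3.2 Real-Valued Outcomes

Let $\mathcal Y=[0,1]$, and let the reports and the true label distributions be the distributions with a density. Fix $\tau\in[\frac12,1)$. Let $s$ be any rule that assigns to each report $P$ a Borel set with $P(s(P))=\tau$. Examples are central intervals and one-sided quantile bounds.

**Theorem 3.3 (Truthful errors miss zero coverage).** *The selector $s$ has an $(L,\tau,0)$-chain for every $L$, so $n^*(s,\varepsilon)=\infty$ for $\varepsilon\le\frac14$.*

*Further, fix $n$ and a truthful $S\ge0$ whose expectation is finite when all labels are uniform and reported as such. For every $\kappa>0$ there are a distribution $D$, with Bayes predictor $h^*$, and a predictor $h$ such that*
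$$\Pr[y\in s(h(x))]=0\qquad\text{and}\qquad \mathbf E[S(h(x_{1:n});y_{1:n})]\le\mathbf E[S(h^*(x_{1:n});y_{1:n})]+\kappa .$$

For the $\tau$-quantile rule, the selected event is that the probability integral transform is at most $\tau$. The theorem thus also rules out truthful errors that detect non-uniformity of this transform with a fixed sample size.

## 4 Matching Truthful Calibration Errors

### 4.1 An Optimal Correction

Call $\ell:\mathcal R\times\mathcal Y\to[0,\Lambda]$ a *strongly proper loss of range $\Lambda$* if, for all $P$ and $u$,
$$\mathbf E_P[\ell(u,y)]-\mathbf E_P[\ell(\Gamma(P),y)]\ge\|u-\Gamma(P)\|_\infty^2. \tag{3}$$

Such a loss can outweigh the gain from cancelling errors, but at full weight it costs $\Lambda/n$. We first erase the small values of the error, which makes the gain exponentially small. An exponentially small multiple of $\ell$ is then enough.

**The construction.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\ge4$, let
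$$g(x)=x^2\chi(|x|-t).$$
Draw the bins, give each bin an independent uniform sign, and let $\omega_i$ be the sign of the bin containing $i$. Put
$$X_\omega=\frac1{\sqrt n}\sum_i\omega_i(z_i-c_i),\qquad\text{so that}\qquad \mathbf E_\omega[X_\omega^2]=nQ_{\mathsf B}.$$
For $q\in[0,1]^n$, let $f_\omega(q)$ be the expectation of $g(X_\omega)$ when $c$ is fixed and $z_i\sim\mathrm{Ber}(q_i)$ independently. Define
$$T_\omega=g(X_\omega)-f_\omega(c)-\nabla f_\omega(c)\cdot(z-c),\qquad U_\omega=X_\omega^2-\frac1n\sum_i(z_i-c_i)^2 .$$
For $\lambda\in[0,1]$, the error $S$ is given by
$$nS=\mathbf E_\omega\big[(1-\lambda)T_\omega+\lambda U_\omega\big]+\frac{2\lambda}{n}\sum_i\ell(u_i,y_i)+2\lambda. \tag{4}$$

**Theorem 4.1 (Truthfulness at logarithmic cost).** *Suppose there is a strongly proper loss of range $\Lambda\ge2$, and $c(1-c)\le v$ for every report. For every $n$ and every binning rule $\mathsf B$, there are $t$ and $\lambda$ for which $S$ is truthful and, pointwise,*
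$$\max\{0,\ Q_{\mathsf B}-K/n\}\le S\le Q_{\mathsf B}+1/n,\qquad K=O(\ln\Lambda).$$
*Consequently, for $\varepsilon\le1$,*
$$n^*=O(\ln\Lambda/\varepsilon^2),\qquad \eta^*=O(\min\{1,\ln\Lambda/n\}),$$
*with absolute constants. In addition, $\eta^{\rm sep}\le(\Lambda+1)/n$.*

*Moreover, fix $v$ and let $\Lambda\to\infty$. If $\varepsilon\to0$, then $n^*\le(2v+o(1))\ln\Lambda/\varepsilon^2$. If $\ln\Lambda=o(n)$, then $\eta^*\le(2v+o(1))\ln\Lambda/n$.*

Appendix C contains all proofs for this section. It remains to match the chain length $L$ with the range $\Lambda$.

### 4.2 Prediction Sets

Let the reports be distributions $p$ on $k$ classes. A *$\tau$-set rule* is a selector that satisfies
$$\tau\le p(s(p))\le\tau+2\max_y p(y)\qquad\text{for all }p .$$
One example is the top-$p$ rule, which adds classes in decreasing order of probability until their mass reaches $\tau$. For ordered classes, quantile bounds and central intervals are also examples.

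**Theorem 4.2 (The price for prediction sets).** *Fix $\tau\in[\frac12,1)$. For all sufficiently large $k$ and $n$, all $\varepsilon\le\frac14$, and every $\tau$-set rule,*
$$n^*=\Theta\Big(\frac{\ln\ln k}{\varepsilon^2}\Big),\qquad \eta^*=\Theta\Big(\min\Big\{1,\frac{\ln\ln k}{n}\Big\}\Big),\qquad \eta^{\rm sep}=\Theta\Big(\frac{\ln k}{n}\Big).$$
*All constants depend only on $\tau$. As $k\to\infty$,*
$$n^*=\big(2\tau(1-\tau)+o(1)\big)\frac{\ln\ln k}{\varepsilon^2}\quad\text{if }\varepsilon\to0,$$
$$\eta^*=\big(2\tau(1-\tau)+o(1)\big)\frac{\ln\ln k}{n}\quad\text{if }\ln\ln k=o(n).$$

**Fixed size versus fixed mass.** Suppose instead that $s$ picks the $j$ most probable classes. Let $q_i$ be the true probability of the $i$-th selected set. With the correction of Lu et al., $n^2$ times the expected error is a squared bias plus $\sum_i(1-q_i^2)$. Truthful reports maximize every $q_i$, so their proof applies unchanged. Sets of fixed size therefore cost at most $1/n$, while the cost for sets of fixed mass grows with $k$.

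### 4.3 Linear Properties

The *Littlestone dimension* of $\Gamma$ is that of the vectors $\phi(y)$, viewed as Boolean functions on $\mathcal A$ (Littlestone, 1988). Explicitly, it is the largest $L$ for which there are events $A_w\in\mathcal A$ for $|w|<L$, and outcomes $y_\pi$ for $\pi\in\{0,1\}^L$, such that
$$y_\pi\in A_w\iff \pi_{|w|+1}=1\qquad\text{whenever $w$ is a proper prefix of $\pi$.}$$

**Theorem 4.3 (The price for linear properties).** *Let $\Gamma$ have Littlestone dimension $L\ge1$. Then it has a strongly proper loss of range $O(L)$, and some selector has an $(L,\frac12,0)$-chain. Hence, for $L$ and $n$ above an absolute constant and $\varepsilon\le\frac14$,*
$$\sup_s n^*=\Theta\Big(\frac{\ln L}{\varepsilon^2}\Big),\qquad \sup_s\eta^*=\Theta\Big(\min\Big\{1,\frac{\ln L}n\Big\}\Big),\qquad \sup_s\eta^{\rm sep}=\Theta\Big(\frac Ln\Big).$$
*As $L\to\infty$, the first quantity is $(\frac12+o(1))\ln L/\varepsilon^2$ if $\varepsilon\to0$, and the second is $(\frac12+o(1))\ln L/n$ if $\ln L=o(n)$.*

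Three cases illustrate the theorem.

- Singletons have $L=1$. This explains why the confidence correction does not depend on $k$.
- Thresholds on $k$ ordered classes have VC dimension $1$, but $L=\lfloor\log_2k\rfloor$.
- The marginals of $d$ binary labels have $L=d$. Selecting a label whose reported probability is closest to $\frac12$ gives a chain of length $d$ from the uniform distribution, so this rule attains the bounds.

## A Limitations

The lower bounds concern guarantees that hold for all predictors at a given sample size. They do not exclude completeness and soundness in the limit, where the predictor is fixed before $n$ grows. They also use truthfulness for every sequence of label distributions, as Lu et al. define it, and not merely on average over random features.

The lower bounds on corrections are stated for the two-bin error. The lower bound on detection applies to every error, with or without bins.

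Theorem 4.3 covers indicator-valued $\phi$, and its lower bound is for the worst selector. Particular selectors can be cheaper, as sets of fixed size show.

The factor $\ln\ln k$ is small for ordinary label sets, so the obstacle matters most for continuous outcomes and for per-sample corrections. We do not study the running time of (4), and we report no experiments.

## B Proofs for Section 3

### B.1 Regret Along a Chain

Fix an $(L,\tau,\zeta)$-chain and a $\gamma$-truthful error $S\ge0$. Since $\zeta\le(1-\tau)/2$, we have $\zeta\le\frac14$ and $c(1-c)\ge v/2$ for all $c\in[\tau,\tau+\zeta]$.

Let $\pi_j$ be the law of the first $j$ answers when $y\sim P_\emptyset$. Let $H_j$ be the expected error of $f_j$:
$$H_j=\mathbf E[S(u_{w_1},\dots,u_{w_n};y_{1:n})],\qquad w_i\sim\pi_j,\quad y_i\sim P_{w_i},$$
independently over $i$.

For $j<L$ and $0\le\alpha\le\tau$, define a distribution $D_{j,\alpha}$ with feature $x=(w,\sigma)$ by
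$$w\sim\pi_j,\qquad \sigma\sim\mathrm{Ber}(c_w-\alpha),\qquad y\sim P_{w\sigma}.$$
We write $\Pr_\alpha$ and $\mathbf E_\alpha$ for $n$ independent samples from it. The Bayes predictor is $h^*(x)=u_{w\sigma}$. The predictor $h(x)=u_w$ ignores the last answer. It has $c=c_w$ and $z=\sigma$, so $\mathbf E_\alpha[z-c]=-\alpha$.

Define three functions of the features, none of which depends on $\alpha$:
$$F=\mathbf E[S(h(x_{1:n});y_{1:n})\mid x_{1:n}],\qquad F^*=\mathbf E[S(h^*(x_{1:n});y_{1:n})\mid x_{1:n}],\qquad R_j=F-F^* .$$

**Lemma B.1 (A step with small regret).** *Suppose $H_0<\infty$. Then $R_j\ge-\gamma$ pointwise, and $\sum_{j<L}\mathbf E_0[R_j]\le H_0$. In particular, $\mathbf E_0[R_j]\le H_0/L$ for some $j$.*

*Proof.* Given the features, the labels are independent and $h^*$ reports truthfully. Hence $F^*\le F+\gamma$. This is the conditioning step in the proof of Theorem 4.1 of Lu et al.

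When $\alpha=0$, the string $w\sigma$ has law $\pi_{j+1}$, and $y$ given $w$ has law $P_w$. Thus $\mathbf E_0[F]=H_j$ and $\mathbf E_0[F^*]=H_{j+1}$. There are finitely many feature values, each of positive probability, so by induction all these quantities are finite. The sum telescopes to $H_0-H_L\le H_0$. ∎

For $r\in(1,2]$, define the Rényi divergence bound
$$d_r(\alpha)=\max_{c\in[\tau,\tau+\zeta]}\frac1{r-1}\ln\Big[c\Big(1-\frac\alpha c\Big)^r+(1-c)\Big(1+\frac\alpha{1-c}\Big)^r\Big].$$
For $r=2$ the bracket equals $1+\alpha^2/(c(1-c))$. For general $r$ we use a Taylor expansion. This gives
$$d_2(\alpha)\le\frac{2\alpha^2}{v},\qquad d_r(\alpha)=(r+o(1))\frac{\alpha^2}{2v}\quad\text{as }\alpha,\zeta\to0. \tag{5}$$

**Lemma B.2 (Change of measure).** *Every event $E$ determined by the features, with $\Pr_\alpha[E]>0$, satisfies*
$$\ln\frac1{\Pr_0[E]}\le n\,d_r(\alpha)+\frac r{r-1}\ln\frac1{\Pr_\alpha[E]}.$$

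*Proof.* Let $Z$ be the likelihood ratio of $\Pr_\alpha$ to $\Pr_0$. By independence, $\mathbf E_0[Z^r]\le e^{(r-1)nd_r(\alpha)}$. Hölder's inequality gives $\Pr_\alpha[E]\le\Pr_0[E]^{1-1/r}\,\mathbf E_0[Z^r]^{1/r}$. Take logarithms. ∎

### B.2 Proof of Theorem 3.2

**Part 1.** Let $S$ be $\gamma$-truthful and detect $\varepsilon$-miscalibration with baseline $b$. Since $f_0$ is calibrated, $H_0\le b$. Take $j$ from Lemma B.1, and put
$$R'=R_j+\gamma\ge0,\qquad E=\{R'\ge b/2\},\qquad L'=(1/L+\gamma/b)^{-1}.$$
Markov's inequality gives $\Pr_0[E]\le2/L'$.

Let $\alpha=\varepsilon/\sqrt{1-\zeta}\le\frac12$. By (1), $\mathrm{err}(h)\ge\varepsilon$ under $D_{j,\alpha}$. Jensen's inequality and detection give
$$\mathbf E_\alpha[\min\{F,4b\}]\ge\mathbf E_\alpha\big[\min\{S(h(x_{1:n});y_{1:n}),4b\}\big]\ge2b .$$
The Bayes predictor is calibrated, so $\mathbf E_\alpha[F^*]\le b$. Since $\min\{F,4b\}\le F^*+\min\{R',4b\}$, we obtain
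$$b\le\mathbf E_\alpha[\min\{R',4b\}]\le b/2+4b\Pr\nolimits_\alpha[E].$$
Thus $\Pr_\alpha[E]\ge\frac18$, and Lemma B.2 yields
$$\ln(L'/2)\le n\,d_r(\alpha)+\frac r{r-1}\ln8. \tag{6}$$
Take $r=2$. By (5), $d_2(\alpha)\le3\varepsilon^2/v$, which proves Part 1.

For the asymptotic claim, fix $r$ and let $\gamma=0$. Then (5) and (6) give $n\varepsilon^2\ge(2v/r-o(1))\ln L$. Now let $r\downarrow1$.

**Part 2.** Let $S=Q+C$ be truthful with $0\le C\le\eta$, and put $b=\eta+1/(4n)$. Truthful reports have expected error at most $b$. So $H_0\le b$, and $F^*\le b$ pointwise.

Take $j$ from Lemma B.1, and let $m=\frac1n\sum_i(\sigma_i-c_{w_i})$. By (1), $F\ge(1-\zeta)m^2$. For $a>0$, let
$$E=\{(1-\zeta)m^2\ge(1+a)b\},\qquad \alpha=\sqrt{\frac{(1+a)b}{1-\zeta}}+\frac1{\sqrt n}.$$
We have $R_j\ge ab$ on $E$, and $R_j\ge0$ everywhere. Hence $\Pr_0[E]\le1/(aL)$.

Suppose $\alpha\le\frac12$. Under $\Pr_\alpha$, the variable $m$ has mean $-\alpha$ and variance at most $1/(4n)$. Chebyshev's inequality gives $\Pr_\alpha[E]\ge\frac34$, so
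$$\ln(aL)\le n\,d_r(\alpha)+\frac r{r-1}\ln\frac43. \tag{7}$$

Take $a=1$ and $r=2$. Either $\alpha>\frac12$, or (5) and (7) give $\alpha^2\ge v\ln(L/2)/(2n)$. On the other hand,
$$\alpha^2\le\tfrac{16}3b+\tfrac2n\le6\eta+\tfrac4n .$$
This proves Part 2.

For the asymptotic claim, we may assume $\eta\le2v\ln L/n=o(1)$, so that $\alpha\to0$. For fixed $a$ and $r$, (5) and (7) give $n\alpha^2\ge(2v/r-o(1))\ln L$. By the definition of $\alpha$,
$$n\eta\ge\Big(\frac{2v}{r(1+a)}-o(1)\Big)\ln L .$$
Now let $r\downarrow1$ and $a\downarrow0$.

**Part 3.** Let $C$ be a per-sample correction of size $\eta$. Fix any $j<L$ and any $w_1,\dots,w_n$ of length $j$. Write $c_i=c_{w_i}$, and let $Q(\sigma)$ be the two-bin error of the pairs $(c_i,\sigma_i)$.

The contribution of $Q$ to $F$ is $Q(\sigma)$. Its contribution to $F^*$ is $n^{-2}\sum_i c_{w_i\sigma_i}(1-c_{w_i\sigma_i})$. The latter, like the contributions of $C$ to $F$ and $F^*$, is a sum of terms that each depend on one bit $\sigma_i$. Therefore
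$$R_j(\sigma)=Q(\sigma)+\text{an affine function of }\sigma .$$

We compare independent bits with a systematic sample (Madow, 1949). Order the samples so that $c_1\le\dots\le c_n$, draw $\xi$ uniformly from $[0,1)$, and set
$$\tilde\sigma_i=\lfloor c_1+\dots+c_i+\xi\rfloor-\lfloor c_1+\dots+c_{i-1}+\xi\rfloor .$$
Each $\tilde\sigma_i$ is a bit with mean $c_i$. Over any block of consecutive indices, $|\sum(\tilde\sigma_i-c_i)|<1$. Both bins are such blocks, so $Q(\tilde\sigma)\le2/n^2$.

The affine part has the same mean under $\tilde\sigma$ as under independent bits, and $R_j(\tilde\sigma)\ge0$. Hence
$$\mathbf E_0[R_j\mid w_{1:n}]\ge\mathbf E_0[Q(\sigma)\mid w_{1:n}]-\mathbf E[Q(\tilde\sigma)]\ge\frac v{2n}-\frac2{n^2}\ge\frac v{4n}.$$
Summing over $j$ and applying Lemma B.1 gives $vL/(4n)\le H_0\le\eta+1/(4n)$. ∎

### B.3 Proof of Theorem 3.3

Let $P_\emptyset$ be uniform. Conditioning a distribution with a density on a set of probability $\tau$ or $1-\tau$ gives another distribution with a density. So the recursion of Definition 3.1 continues forever, with $\zeta=0$. The preceding proofs did not use finiteness of $\mathcal Y$, and Theorem 3.2 therefore holds for every $L$. This gives $n^*=\infty$, together with the other lower bounds in the last row of the table.

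For the second claim, $H_0<\infty$ by assumption. Given $L$, take $j$ from Lemma B.1 and let $D=D_{j,\tau}$. Under $D$ we always have $\sigma=0$, so the sets of $h$ never contain the outcome. The likelihood ratio of $\Pr_\tau$ to $\Pr_0$ is at most $(1-\tau)^{-n}$. Since $R_j\ge0$,
$$\mathbf E_\tau[F]-\mathbf E_\tau[F^*]=\mathbf E_\tau[R_j]\le(1-\tau)^{-n}H_0/L .$$
This is at most $\kappa$ when $L$ is large. ∎

## C Proofs for Section 4

### C.1 The Thresholded Square

Let $\nu=n^{-1/2}$ and fix $\rho\in(0,1]$. Call a random variable $W$ *admissible* if $W=m+\sum_i\xi_i$, where

- $m$ is a constant with $|m|\le1$;
- the $\xi_i$ are at most $n$ independent centered variables with $|\xi_i|\le\nu$;
- $\sum_i\mathrm{Var}(\xi_i)\le v+\rho$.

Define
$$\bar g(w)=\max_{0\le j\le4}\ \max_{|x-w|\le2}|g^{(j)}(x)|,\qquad \beta=\sup_{W\text{ admissible}}\mathbf E[\bar g(W)].$$

**Lemma C.1.** *Fix $\omega\in\{\pm1\}^n$ and $c\in[0,1]^n$ with $c_i(1-c_i)\le v$, and write $f=f_\omega$. For $q\in[0,1]^n$, put*
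$$\delta=q-c,\qquad \theta=\nu\sum_i\omega_i\delta_i,\qquad N=\sqrt{\theta^2+\|\delta\|_2^2/n} .$$
*Then*

*(a) $|f(c)+\nabla f(c)\cdot\delta|\le3\beta$;*

*(b) $f(q)-f(c)-\nabla f(c)\cdot\delta\ge-3\beta\rho^{-2}N^2$.*

*Proof.* Wherever $\omega_i=-1$, replace $(z_i,c_i,q_i)$ by $(1-z_i,1-c_i,1-q_i)$. We may thus assume that every $\omega_i=1$. Write $X=X_\omega$.

Let $a_i=\vartheta_i-z_i$, where the $\vartheta_i$ are independent and uniform on $[0,1]$. Then $|a_i|\le1$, and $X+\nu a_i$ is $X$ with $z_i$ replaced by $\vartheta_i$. The function $f$ is multilinear, so its partial derivatives are expected finite differences. By the fundamental theorem of calculus,
$$\partial_if=\nu\,\mathbf E[g'(X+\nu a_i)],\qquad \partial_i\partial_jf=\nu^2\,\mathbf E[g''(X+\nu a_i+\nu a_j)]\quad(i\ne j), \tag{8}$$
and $\partial_i^2f=0$.

*Proof of (a).* At the point $c$, the variable $X=\sum_i\xi_i$ with $\xi_i=\nu(z_i-c_i)$ is admissible. Hence $0\le f(c)\le\beta$. By (8), $|\partial_if(c)-\nu\mathbf E[g'(X)]|\le\nu^2\beta$. Therefore
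$$|\nabla f(c)\cdot\delta|\le\sqrt n\,|\mathbf E[g'(X)]|+\beta .$$

Since $g'$ is odd, $2\mathbf E[g'(X)]=\mathbf E[g'(X)]-\mathbf E[g'(-X)]$. As in Lindeberg's method, change the signs of the $\xi_i$ one at a time. At step $i$, the sum $W$ of the other terms is admissible and independent of $\xi_i$. Taylor's theorem gives
$$|g'(W+\xi_i)-g'(W-\xi_i)-2\xi_ig''(W)|\le\tfrac13\nu^3\bar g(W).$$
The term $\xi_ig''(W)$ has mean zero. Summing the $n$ steps gives $\sqrt n\,|\mathbf E[g'(X)]|\le\beta/6$, which proves (a).

*Proof of (b).* If $N\ge\rho$, the claim follows from $f(q)\ge0$ and (a).

Suppose $N<\rho$, and let $\Phi(x)=f(c+x\delta)$ for $x\in[0,1]$. Note that $\|\delta\|_1/n\le\|\delta\|_2/\sqrt n\le N$. At the point $c+x\delta$, the variable $X$ has mean $x\theta\in[-1,1]$ and variance at most $v+\|\delta\|_1/n\le v+\rho$. So it is admissible. By (8),
$$\Phi''(x)=\mathbf E\Big[\nu^2\sum_{i\ne j}\delta_i\delta_j\,g''(X+\nu a_i+\nu a_j)\Big].$$
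For all $i,j$, including $i=j$, write
$$g''(X+\nu a_i+\nu a_j)=g''(X)+e_i+e_j+e_{ij},\qquad e_i=g''(X+\nu a_i)-g''(X).$$
Then $|e_i|\le\nu\bar g(X)$. The remainder $e_{ij}$ is a mixed second difference of $g''$, so $|e_{ij}|\le\nu^2\bar g(X)$.

If the sum in $\Phi''(x)$ is extended to all pairs $(i,j)$, the expression in brackets has absolute value at most
$$\bar g(X)\big(|\theta|+\|\delta\|_1/n\big)^2\le2N^2\bar g(X).$$
The diagonal terms contribute at most $N^2\bar g(X)$. Thus $|\Phi''(x)|\le3\beta N^2$, and
$$\Phi(1)-\Phi(0)-\Phi'(0)\ge-\tfrac32\beta N^2 .\qquad ∎$$

### C.2 Proof of Theorem 4.1

Set $\lambda=3\beta/\rho^2$. We will choose $t$ and $\rho$ so that
$$\lambda(3+2\Lambda)\le1. \tag{9}$$

**Truthfulness.** Fix $P_{1:n}$ and reports $u_{1:n}$. The bits $z_i$ are independent, with means $q_i=P_i(s(u_i))$. Let $\delta=q-c$ and $\Delta=\|\delta\|_2^2/n$. For each $\omega$, Lemma C.1(b) and independence give
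$$\mathbf E[T_\omega]\ge-\lambda(\theta^2+\Delta),\qquad \mathbf E[U_\omega]=\theta^2-\Delta .$$
Hence $\mathbf E[(1-\lambda)T_\omega+\lambda U_\omega]\ge-2\lambda\Delta$. Under truthful reports, both $T_\omega$ and $U_\omega$ have mean zero, whichever events and bins those reports select.

Since $|\delta_i|\le\|u_i-\Gamma(P_i)\|_\infty$, inequality (3) shows that the expected loss term in (4) exceeds its truthful value by at least $2\lambda\Delta$. So $S$ is truthful.

**Pointwise bounds.** Write $nS=\mathbf E_\omega[(1-\lambda)g(X_\omega)+\lambda X_\omega^2]+J$, where
$$J=2\lambda+\frac{2\lambda}n\sum_i\ell(u_i,y_i)-\frac\lambda n\sum_i(z_i-c_i)^2-(1-\lambda)\,\mathbf E_\omega\big[f_\omega(c)+\nabla f_\omega(c)\cdot(z-c)\big].$$
Lemma C.1(a), applied with $q=z$, bounds the last term by $3\beta\le\lambda$ in absolute value. Thus $0\le J\le\lambda(3+2\Lambda)\le1$. Also
$$\max\{0,\ x^2-(t+1)^2\}\le g(x)\le x^2 .$$
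The pointwise bounds follow with $K=(t+1)^2$.

**Choice of parameters.** For $j\le4$, we have $|g^{(j)}(x)|\le C_1(1+x^2)\,\mathbb I[|x|>t]$ with an absolute constant $C_1$. For admissible $W$, Hoeffding's inequality gives $\Pr[|W-m|>x]\le2e^{-x^2/2}$. In particular, each moment of $W$ is uniformly bounded. By Hölder's inequality, for every $a\in(0,1)$ there is a constant $C(a)$ such that
$$\beta\le C(a)\sup_W\Pr[|W-m|>t-3]^{1-a}. \tag{10}$$
With $\rho=1$ and $a=\frac12$, this gives $\beta=O(e^{-(t-3)^2/4})$. So (9) holds for some $t=O(\sqrt{\ln\Lambda})$, and $K=O(\ln\Lambda)$.

For the sharp constant, let $\Lambda\to\infty$ with $\ln\Lambda=o(n)$. Fix $a\in(0,\frac12)$ and take
$$\rho=a,\qquad t=3+x,\qquad x^2=\frac{2(v+2a)\ln\Lambda}{1-2a}.$$
Eventually $\nu x/3\le a$. Bernstein's inequality then gives
$$\Pr[|W-m|>x]\le2\exp\Big(-\frac{x^2}{2(v+a+\nu x/3)}\Big)\le2\Lambda^{-1/(1-2a)}.$$
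By (10), $\beta=o(1/\Lambda)$, so (9) eventually holds. Since $a$ is arbitrary, we can achieve $K\le(2v+o(1))\ln\Lambda$.

**Corrections.** The function $S-Q+K/n$ is a correction of size $(K+1)/n$. The function $1-Q$ is a correction of size $1$. These give the bounds on $\eta^*$.

For the per-sample bound, take
$$C=\frac1{n^2}\sum_i\big(1-(z_i-c_i)^2+\ell(u_i,y_i)\big)\in\Big[0,\frac{\Lambda+1}n\Big].$$
Then $n(Q+C)=\mathbf E_\omega[U_\omega]+1+\frac1n\sum_i\ell(u_i,y_i)$. This is truthful, because $\mathbf E[U_\omega]\ge-\Delta$ while the expected loss term rises by at least $\Delta$.

**Detection.** Use the two-bin rule. If $\mathrm{err}(h)=0$, then $\mathbf E[Q]\le1/(4n)$, so $\mathbf E[S]\le b:=5/(4n)$. If $\mathrm{err}(h)\ge\varepsilon$, then (2) gives $\Pr[S\ge4b]\ge\frac12$ provided that
$$\varepsilon\sqrt n\ge\sqrt{K+5}+\sqrt2 .$$
This holds for some $n=O(\ln\Lambda/\varepsilon^2)$.

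If $\varepsilon\to0$ and $\Lambda\to\infty$, fix $a>0$ and take $n=\lceil(2v+a)\ln\Lambda/\varepsilon^2\rceil$. Then $\ln\Lambda=o(n)$, so the sharp bound on $K$ applies and the condition eventually holds. ∎

### C.3 Proof of Theorem 4.2

**A chain.** Let $P_\emptyset$ be uniform on the $k$ classes, and put
$$M=\frac2{1-\tau},\qquad L=\Big\lfloor\frac{\ln k}{2\ln M}\Big\rfloor,\qquad \zeta=\frac2{\sqrt k}.$$
For large $k$ we have $\zeta\le(1-\tau)/2$.

We show by induction that $\max_yP_w(y)\le M^{|w|}/k$ for $|w|\le L$. If this holds at $w$, then $\max_yP_w(y)\le k^{-1/2}$, and so $c_w\in[\tau,\tau+\zeta]$. Both $c_w$ and $1-c_w$ are then at least $1/M$. Conditioning therefore multiplies each probability by at most $M$. This gives an $(L,\tau,\zeta)$-chain.

**A loss.** Here $\|p-q\|_\infty$ is a maximum over all events, so it equals the total variation distance. Let $\tilde p(y)=\frac12(p(y)+\frac1k)$, and define
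$$\ell(p,y)=\ln\frac1{\tilde p(y)}+\frac1k\sum_{y'}\ln\frac1{\tilde p(y')}\in[0,\,2\ln(2k)].$$
Under $y\sim q$, its regret is $2\,\mathrm{KL}(\tilde q\,\|\,\tilde p)$. By Pinsker's inequality this is at least $4\,\mathrm{TV}(\tilde q,\tilde p)^2=\mathrm{TV}(q,p)^2$. So (3) holds with $\Lambda=2\ln(2k)$.

Every report has $c\ge\tau\ge\frac12$, so $c(1-c)\le\tau(1-\tau)$. Both $L$ and $\Lambda$ are $\Theta(\ln k)$, and their logarithms are $(1+o(1))\ln\ln k$. Theorems 3.2 and 4.1 now give all the claims. ∎

### C.4 Proof of Theorem 4.3

It suffices to construct the chain and the loss. The bounds then follow from Theorems 3.2 and 4.1 with $v=\frac14$.

**A chain.** Take events $A_w$ and outcomes $y_\pi$ that witness dimension $L$. The $y_\pi$ are distinct, since any two are separated by the event at their longest common prefix. Let $P_w$ be uniform on the $y_\pi$ for which $\pi$ extends $w$. For $|w|<L$, we have $P_w(A_w)=\frac12$, and conditioning on $A_w$ or on its complement gives $P_{w1}$ or $P_{w0}$.

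The reports $u_w=\Gamma(P_w)$ are distinct. If $w$ is a proper prefix of $w'$, then $u_w(A_w)=\frac12$ while $u_{w'}(A_w)\in\{0,1\}$. If neither string extends the other, the two reports give probabilities $0$ and $1$ to the event at their longest common prefix. We may therefore define $s(u_w)=A_w$ for $|w|<L$, and let $s$ be constant elsewhere.

**A loss.** We follow the martingale method cited in Section 1.1. We give the details because we need the loss itself, and not only its potential, to be bounded.

Let $\mathcal K=\mathrm{conv}(\phi(\mathcal Y)\cup-\phi(\mathcal Y))$. For $\Theta\in\mathbb R^{\mathcal A}$, put
$$\|\Theta\|_*=\max_y|\langle\Theta,\phi(y)\rangle|=\max_{x\in\mathcal K}\langle\Theta,x\rangle .$$
Let $\mathbf e_A$ be the standard basis vectors, and let $\sigma_1,\sigma_2,\dots$ now denote independent uniform signs. A sequence is *predictable* if its $j$-th term depends only on $\sigma_1,\dots,\sigma_{j-1}$. We use the following bound on sequential Rademacher complexity.

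**Theorem C.2 (Alon et al., 2021).** *There is an absolute constant $C_0$ such that, if the Littlestone dimension is $L\ge1$, then for every $T$ and every predictable sequence $A_1,\dots,A_T\in\mathcal A$,*
$$\mathbf E\Big\|\sum_{j\le T}\sigma_j\mathbf e_{A_j}\Big\|_*\le C_0\sqrt{LT}.$$

*Step 1: predictable weights.* For predictable reals $a_j$ with $V=\sum_{j\le T}\mathbf E[a_j^2]$, we claim that
$$\mathbf E\Big\|\sum_{j\le T}\sigma_ja_j\mathbf e_{A_j}\Big\|_*\le4C_0\sqrt{LV}. \tag{11}$$

The weights take finitely many values. By continuity and homogeneity, we may assume that they are nonzero integers. Generate $\sigma_ja_j$ as the exit point of a fresh simple random walk from $(-|a_j|,|a_j|)$, and attach the event $A_j$ to each step of that walk. The weighted sum becomes an unweighted predictable sum, stopped at a time $N$ with $\mathbf E[N]=V$. After time $N$, continue with an arbitrary fixed event.

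Split time into the blocks $[2^r,2^{r+1})$ for $r\ge0$. Block $r$ contributes only if $N\ge2^r$, and this is decided before the block begins. Within a block, the norm of the partial sum is a submartingale. By optional stopping and Theorem C.2, the conditional expected norm of the stopped block is at most $C_0\sqrt{L2^r}$. So the left side of (11) is at most
$$C_0\sqrt L\ \mathbf E\Big[\sum_{r:\,2^r\le N}2^{r/2}\Big]\le4C_0\sqrt L\ \mathbf E[\sqrt N]\le4C_0\sqrt{LV}.$$

*Step 2: a bounded potential.* Consider a finite martingale in $\mathcal K$ of the form $M_j=M_{j-1}+\sigma_jd_j$, with $M_0=x$ and predictable $d_j$. Let $V=\sum_j\mathbf E\|d_j\|_\infty^2$. Choose $A_j$ so that $a_j:=d_j(A_j)$ satisfies $|a_j|=\|d_j\|_\infty$. By orthogonality of martingale increments and (11),
$$V=\mathbf E\Big\langle\sum_j\sigma_ja_j\mathbf e_{A_j},\,M_T\Big\rangle\le4C_0\sqrt{LV}.$$
Thus $V\le16C_0^2L$.

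Let $G(x)\in[0,16C_0^2L]$ be the supremum of $V$ over such martingales started at $x$. Prepending one step shows that, whenever $x\pm d\in\mathcal K$,
$$G(x)\ge\tfrac12\big(G(x+d)+G(x-d)\big)+\|d\|_\infty^2. \tag{12}$$
So $G$ is bounded and midpoint concave, and hence concave on the relative interior of $\mathcal K$. This interior contains $\frac34\mathcal K$, because $\mathcal K$ is symmetric.

*Step 3: the loss.* For $u\in\mathcal R$, let $G_u$ be the affine function tangent to $G$ at $u/2$ whose slope is the supergradient of least Euclidean norm. Then $G_u\ge G\ge0$ on $\frac34\mathcal K$. Define
$$\ell(u,y)=8\,G_u(\phi(y)/2)\ge0 .$$

For the upper bound, let $x'=(5u-\phi(y))/8\in\frac34\mathcal K$. Then $u/2=\frac15\cdot\frac{\phi(y)}2+\frac45x'$. Since $G_u(x')\ge0$, we get $G_u(\phi(y)/2)\le5G(u/2)$. Hence $\ell\le640\,C_0^2L$.

Finally, let $\mu=\Gamma(P)$. Applying (12) at the midpoint of $u/2$ and $\mu/2$ gives
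$$\tfrac12\big(G(u/2)+G_u(\mu/2)\big)=G_u\Big(\frac{u+\mu}4\Big)\ge G\Big(\frac{u+\mu}4\Big)\ge\tfrac12\big(G(u/2)+G(\mu/2)\big)+\frac{\|u-\mu\|_\infty^2}{16}.$$
Therefore
$$\mathbf E_P[\ell(u,y)]-\mathbf E_P[\ell(\mu,y)]=8\big(G_u(\mu/2)-G(\mu/2)\big)\ge\|u-\mu\|_\infty^2,$$
which is (3). ∎
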